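# On the Order of Optimal Controllers for Relaxation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact measurements, relaxation systems have H-infinity optimal controllers that consist of resistors alone. We ask how many storage elements are needed when the measurements are noisy. For the normalised coprime factor problem, we show that the optimal controller can still be chosen to be a relaxation system. We then find the exact price of limiting its order to $k$. Over all relaxation systems with $m$ ports and any number of states, the worst-case loss in stability margin is the angle $\frac{\pi}{4}\min\{1,\frac{m}{k+1}\}$. Relaxation controllers that meet this bound are obtained from a Riccati equation and a semidefinite program. For passive systems in general, the worst-case loss does not decrease with $k$ at all.

## I. Introduction

This paper asks how much memory it takes to control a relaxation system, such as an RC network or a model of heat conduction. Pates, Bergeling and Rantzer [1] showed that none is needed if the disturbance acts on the state and the output is measured exactly: a multiple of $G(0)$ is then $H_\infty$ optimal. That controller is itself a relaxation system, and its order does not grow with that of the plant. When the measurement is noisy, resistors are in general no longer optimal, and two questions arise:

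1. Is there still an optimal controller of the relaxation type?
2. How much is lost if the controller may contain only $k$ storage elements, while the plant may contain any number?

The symmetric realisations found by Willems [2] have led to explicit controllers for several related problems [3]–[5], and reduced LQG controllers for symmetric passive systems were studied in [6]. The standard a priori bounds on the effect of reducing the order are sums of discarded singular values, due to Glover [7] for the $H_\infty$ norm and to Vinnicombe [8, Ch. 8] for the $\nu$-gap. For balanced truncation of scalar relaxation systems, the tail sum bound holds with equality [9]. These sums do not answer the second question, because they do not decay uniformly over the relaxation systems (Section IV-A). In scalar approximation theory, Pekarskii [10] proved a uniform rate $O(1/k)$ for functions with derivative in $H^1$, but that theorem gives neither an exact constant nor a passive approximant. To our knowledge, neither question has been answered.

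Our main contribution is to answer both for the loop

$$
\hat y=G(s)(\hat u+\hat w_1)+\hat w_2,\qquad \hat u=-K(s)\hat y, \tag{1}
$$

in which disturbances enter at the actuators and the sensors. Write the $H_\infty$ norm from $(w_1,w_2)$ to $(y,u)$ as $1/\cos\theta$. Let $\theta_{\rm opt}(G)$ be the best achievable $\theta$, and $\theta_k(G)$ the best achievable with a controller of order at most $k$. We show that a relaxation system attains $\theta_{\rm opt}(G)$, and that

$$
\sup_G\ \big(\theta_k(G)-\theta_{\rm opt}(G)\big)=\frac{\pi}{4}\min\Big\{1,\frac{m}{k+1}\Big\}, \tag{2}
$$

where $G$ ranges over all relaxation systems with $m$ ports. The upper bound is met by relaxation controllers, and the lower bound holds against all linear time-invariant controllers. Section III contains the statements and proofs.

The complexity of a nearly optimal controller is therefore set by the number of ports, whatever the size of the network or the spread of its time constants. In Section IV we show that four inductors and five resistors bring any RC one-port within 5% of the optimal norm, and that nothing comparable holds for RLC networks.

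## Notation

$\mathscr R^{m\times m}$ is the set of proper real rational $m\times m$ matrices, and *order* means McMillan degree. *Passive* means positive real. We write $j=\sqrt{-1}$ and $|\cdot|$ for the Euclidean norm. The symbols $\succeq$ and $\succ$ denote the usual orderings of Hermitian matrices.

For $X,Y\in\mathbb C^{m\times m}$, $\angle(X,Y)$ is the largest principal angle between the graphs $\{(u,Xu)\}$ and $\{(u,Yu)\}$. It is a metric [11]. The orthogonal complement of the graph of $Y^*$ is $\{(-Yv,v)\}$. Hence $\angle(X^*,Y^*)=\angle(X,Y)$, and

$$
\sin\angle(X,Y^*)=\max_{u,v\neq0}\frac{|v^*Xu-(Yv)^*u|}{|(u,Xu)|\,|(v,Yv)|}\le\|X-Y^*\|. \tag{3}
$$

In particular, $\angle(X,I)\le\pi/4$ if $X+X^*\succeq0$. Suprema over $\omega$ omit poles.

## II. Preliminaries

This section recalls the structure of relaxation systems and introduces the invariants used in our bounds.

**Definition 1.** A transfer function $G\in\mathscr R^{m\times m}$ is a *relaxation system with $m$ ports* if its impulse response is $D\delta(t)+g(t)$, where $D\succeq0$ and $(-1)^ig^{(i)}(t)\succeq0$ for all $t>0$ and $i\ge0$.

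**Theorem 1** (Willems [2], see [1, Theorem 1])**.** *$G$ is a relaxation system if and only if*

$$
G(s)=D+B^T(sI-A)^{-1}B \tag{4}
$$

*for some $A\preceq0$, $D\succeq0$ and $B$ with $(A,B)$ controllable.*

Such a realisation is minimal, and we denote its dimension by $n$. Relaxation systems are passive. Simultaneous diagonalisation of $E$ and $W$ shows that

$$
D+C^T(sE+W)^{-1}C,\qquad D\succeq0,\quad E\succeq0,\quad W\succ0, \tag{5}
$$

is a relaxation system of order at most $\operatorname{rank}E$.

It is convenient to remove the feedthrough term. Put

$$
\tilde B=B(I+D^2)^{-1/2},\qquad L=-A+\tilde BD\tilde B^T,\qquad M=\tilde B\tilde B^T. \tag{6}
$$

Then $L,M\succeq0$, and controllability gives $L+M\succ0$. For a pair $(u,y)$ define

$$
\tilde u=(I+D^2)^{-1/2}(u+Dy),\qquad \tilde y=(I+D^2)^{-1/2}(y-Du).
$$

This transformation preserves $|u|^2+|y|^2$. Applied to two pairs $(u,y)$ and $(v,z)$, it also preserves $v^*y-z^*u$. If $y=B^Tx+Du$, then

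$$
Ax+Bu=-Lx+\tilde B\tilde u,\qquad \tilde y=\tilde B^Tx. \tag{7}
$$

For real symmetric $P$ let

$$
R(P)=LP+PL+PMP-M,\qquad H(P)=L-PLP+MP+PM,
$$

so that

$$
H(P)+jR(P)=(I+jP)(L-jM)(I+jP). \tag{8}
$$

By symmetry, the normalised control and filter Riccati equations of (4) both read $R(P)=0$. Let $P_0\succ0$ be their stabilising solution. Its eigenvalues are the LQG characteristic values of $G$ [12]. We write them as $\tan\phi_1\ge\dots\ge\tan\phi_n$, call $\phi_i=\phi_i(G)\in(0,\pi/2)$ the *characteristic angles*, and set $\phi_i=0$ for $i>n$.

We call $P\succ0$ a *supersolution* if $R(P)\succeq0$. With $x=P\eta$ and $y=B^Tx+Du$, equation (7) gives

$$
|u|^2+|y|^2-2\operatorname{Re}\,x^*P^{-1}(Ax+Bu)=|\tilde u-\tilde B^T\eta|^2+\eta^*R(P)\eta. \tag{9}
$$

Thus $P$ is a supersolution exactly when the left side is nonnegative for all $x$ and $u$. Every supersolution satisfies $P\succeq P_0$ (Lemma 1 in the Appendix).

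**Example 1.** The RC impedance $G(s)=\dfrac{7s+1}{s(s+7)}$ has the realisation (4) with

$$
A=-\begin{bmatrix}3&2\sqrt3\\2\sqrt3&4\end{bmatrix},\qquad B=\begin{bmatrix}2\\ \sqrt3\end{bmatrix},\qquad D=0.
$$

Here $P_0=\operatorname{diag}(\frac12,\frac13)$. The characteristic angles add up to $\arctan\frac12+\arctan\frac13=\frac\pi4$. We will see that the same sum is obtained for every one-port with a pole at the origin.

## III. Results

We say that $K\in\mathscr R^{m\times m}$ is *stabilising* if the transfer function from $w=(w_1,w_2)$ to $(y,u)$ in (1) is proper and stable. We study the following two problems.

**Problem 1.** Minimise

$$
\gamma(G,K)^2=\sup_{\|w\|_{L_2}\le1}\int_0^\infty y(t)^Ty(t)+u(t)^Tu(t)\,dt
$$

over all stabilising $K$.

**Problem 2.** Given $k\ge0$, minimise the same cost over the stabilising $K$ of order at most $k$.

**Remark 1.** A common weight $\alpha>0$ on $u$ and $w_1$ is covered by replacing $G$ with the relaxation system $G/\alpha$.

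Problem 1 is the normalised coprime factor problem of Glover and McFarlane [13]. We use two known facts about it. First, up to signs and the ordering of blocks, the closed loop at each frequency is an oblique projection determined by the graphs of the plant and the controller. For stabilising $K$ this gives [8]

$$
\gamma(G,K)=\frac1{\cos\theta(G,K)},\qquad \theta(G,K):=\sup_\omega\angle\big(G(j\omega),K(j\omega)^*\big). \tag{10}
$$

The stability margin in the $\nu$-gap metric, expressed as an angle, is $\pi/2-\theta(G,K)$. The infima of $\theta(G,K)$ in Problems 1 and 2 are the quantities $\theta_{\rm opt}(G)$ and $\theta_k(G)$ from the introduction.

Second, the optimal cost in Problem 1 is one plus the spectral radius of the product of the two stabilising Riccati solutions [13]. For a relaxation system this says

$$
\theta_{\rm opt}(G)=\phi_1. \tag{11}
$$

Our constructions rest on one formula. For $P\succ0$ with $H(P)\succ0$, and $0<\phi\le\pi/2$, let

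$$
\begin{aligned}
F_{P,\phi}(s)&=D+B^TP\big(s\Gamma-PAP+\sin^2\!\phi\;H(P)\big)^{-1}PB,\\
\Gamma&=\sin^2\!\phi\;I-\cos^2\!\phi\;P^2.
\end{aligned} \tag{12}
$$

For $D=0$ and $P=P_0$, this is a rearrangement of the central controller in [13].

**Theorem 2.** *Let $G$ be a relaxation system with $m$ ports and order $n\ge1$.*

1. *$H(P_0)\succ0$, and $K_{\rm opt}=F_{P_0,\phi_1}$ is a relaxation system of order at most $n-1$ that solves Problem 1.*

2. *The characteristic angles satisfy*
$$
\sum_i\phi_i=\frac12\lim_{s\downarrow0}\operatorname{tr}\big(\arctan G(s)-\arctan D\big)\le\frac{m\pi}{4}. \tag{13}
$$

3. *For every $k\ge0$ there is a stabilising relaxation system $K_k$ of order at most $k$ with*
$$
\theta(G,K_k)\le\theta_{\rm opt}(G)+\min_{0\le l\le k}\ \frac1{k+1-l}\sum_{i\ge l+2}\phi_i. \tag{14}
$$

The choice $l=k$ in (14) gives a tail sum of the kind found in [7], [8]. The choice $l=0$, combined with (13), gives a bound that is independent of the plant. Our main result is that this bound, capped at $\pi/4$, cannot be improved for any $m$ or $k$.

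**Theorem 3.** *Equation (2) holds for all $m\ge1$ and $k\ge0$. It remains true if the controllers in Problem 2 are required to be relaxation systems.*

We first look at what Theorem 2 says in the simplest cases.

**Example 2.** For the plant in Example 1,

$$
K_{\rm opt}(s)=\frac{s+2}{2s+1}=\frac12+\frac1{\frac43s+\frac23}.
$$

This is the admittance of a resistor in parallel with a series RL branch, and its cost is $5/4$. The best static controller is $K=1$, with cost $2$.

More generally, let $m=1$. A static controller lies within the angle $\theta(G,K)$ of both $G(0)$ and $G(\infty)$. By (13) this forces $\theta(G,K)\ge\sum_i\phi_i$, and (14) then gives $\theta_0(G)=\sum_i\phi_i$. Static feedback is therefore suboptimal for every one-port of order two or more.

*Proof of Theorem 2.* There are four stages. We first bound the angle between $G$ and $F_{P,\phi}^*$ when $P$ is a supersolution. We then take $P=P_0$ to obtain the optimal controller, and prove the sum rule (13). Finally, we construct supersolutions whose smallest eigenvalue has high multiplicity, and use them to remove states.

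*Stage 1.* Let $P$ be a supersolution with $H(P)\succ0$, and let $0<\phi\le\pi/2$. We claim that

$$
\angle\big(G(j\omega),F_{P,\phi}(j\omega)^*\big)\le\phi\qquad\text{for all }\omega\ne0. \tag{15}
$$

Write $R=R(P)$, $H=H(P)$, $\sigma=\sin\phi$ and $Q=P+P^{-1}$, and put

$$
N=P^{-1}RP^{-1}+QMQ\succeq0 .
$$

Expanding the definitions gives

$$
H+QLP=P^{-1}R+QM,\qquad P^{-1}H+HP^{-1}=N-R. \tag{16}
$$

The function $F_{P,\phi}$ is the transfer function from $v$ to $z$ of $\Gamma\dot\xi=e$, where

$$
e=P(AP\xi+Bv)-\sigma^2H\xi,\qquad z=B^TP\xi+Dv. \tag{17}
$$

By (7), $e=P\tilde B\tilde v-(PLP+\sigma^2H)\xi$ and $\tilde z=\tilde B^TP\xi$. Completing the square and using the second identity in (16), we find that for all $\xi$ and $v$,

$$
|v|^2+|z|^2-2\operatorname{Re}\,\xi^*P^{-1}e=|\tilde v-\tilde B^T\xi|^2+\xi^*\big((1-\sigma^2)R+\sigma^2N\big)\xi. \tag{18}
$$

Now let $y=G(j\omega)u$, with state $x=P\eta$, and let $z=F_{P,\phi}(j\omega)v$, with state $\xi$. Then

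$$
\tilde B\tilde u=(j\omega I+L)P\eta,\qquad P\tilde B\tilde v=(j\omega\Gamma+PLP+\sigma^2H)\xi .
$$

Since $\Gamma+P^2=\sigma^2QP$, these relations and the first identity in (16) give

$$
\begin{aligned}
v^*y-z^*u&=(P\tilde B\tilde v)^*\eta-\xi^*P\tilde B\tilde u\\
&=\sigma^2\xi^*(H-j\omega QP)\eta\\
&=\sigma^2\big(\xi^*P^{-1}R\eta-\xi^*Q\tilde B(\tilde u-\tilde B^T\eta)\big).
\end{aligned}
$$

By the Cauchy–Schwarz inequality,

$$
|v^*y-z^*u|^2\le\sigma^4\,\xi^*N\xi\,\big(\eta^*R\eta+|\tilde u-\tilde B^T\eta|^2\big).
$$

We have $Ax+Bu=j\omega x$ and $e=j\omega\Gamma\xi$, and $P^{-1}\Gamma$ is symmetric. The real parts on the left of (9) and (18) therefore vanish. Hence the last bracket equals $|u|^2+|y|^2$, and $\sigma^2\xi^*N\xi\le|v|^2+|z|^2$. Now (15) follows from (3).

*Stage 2.* Take $P=P_0$, so that $R=0$. The identities (16) hold for every $P\succ0$, and the second becomes the Lyapunov equation

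$$
P_0^{-1}H+HP_0^{-1}=QMQ\succeq0.
$$

Thus $H\succeq0$. The matrix $L-jM$ is invertible, because $L,M\succeq0$ and $L+M\succ0$. By (8), $H$ is invertible too, so $H(P_0)\succ0$.

For $\phi=\phi_1$ the matrix $\Gamma$ is positive semidefinite and singular. So $K_{\rm opt}$ has the form (5), and is a relaxation system of order at most $n-1$. By (15) and Lemma 2 it is stabilising, with $\theta(G,K_{\rm opt})\le\phi_1$. Together with (11), this proves 1).

We will also need the inequalities

$$
\phi_i(K_{\rm opt})\le\phi_{i+1}(G),\qquad i\ge1. \tag{19}
$$

(For scalar plants, relations of this kind appear in [14].) Choose orthonormal coordinates in which $P_0=\operatorname{diag}(\tan\phi_1\,I,\;P_2)$ with $P_2\prec\tan\phi_1\,I$. Then $\Gamma=\operatorname{diag}(0,\Gamma_2)$, where $\Gamma_2\succ0$ commutes with $P_2$.

Since $-P_0AP_0+\sigma^2H\succ0$, the first block row of $\Gamma\dot\xi=e$ determines $\xi_1$ from $\xi_2$ and $v$. Eliminating $\xi_1$ by a Schur complement and setting $\zeta=\Gamma_2^{1/2}\xi_2$ gives a realisation $(A_K,B_K,B_K^T,D_K)$ of $K_{\rm opt}$ with $A_K\prec0$ and $D_K\succeq0$. The right side of (18) is nonnegative, so

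$$
2\zeta^TP_2^{-1}(A_K\zeta+B_Kv)\le|v|^2+|z|^2\qquad\text{for all real }\zeta,v.
$$

Let the columns of $V$ be an orthonormal basis of the controllable subspace. Restricting to that subspace gives a realisation as in Theorem 1. By (9), the matrix $(V^TP_2^{-1}V)^{-1}$ is a supersolution for it. By eigenvalue interlacing, its $i$th largest eigenvalue is at most that of $P_2$, which is at most $\tan\phi_{i+1}(G)$. Lemma 1 now gives (19).

*Stage 3.* Call $X+jY$ a *quadrant matrix* if $X,Y\succeq0$ are real and $X+Y\succ0$. Such a matrix can be written as $T^T\operatorname{diag}(e^{j\psi_i})T$, with $T$ real and invertible and $\psi_i\in[0,\pi/2]$. Define its *total phase* by $\Psi(X+jY)=\sum_i\psi_i$. The properties of $\Psi$ that we need are collected in Lemma 3.

Let $U=(L-jM)^{-1}$. The diagonal form shows that $U$ is a quadrant matrix with the same total phase as $L+jM$. By (8), $U=(I+jP_0)H(P_0)^{-1}(I+jP_0)$. Lemma 3(c) therefore gives

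$$
\Psi(L+jM)=\Psi(U)=2\sum_i\phi_i. \tag{20}
$$

Next, $L+jM=-A+B(D-jI)^{-1}B^T$. So for real $s>0$,

$$
\det(sI+L+jM)=\det(sI-A)\,\frac{\det(I+jG(s))}{\det(I+jD)}.
$$

Both $\Psi(sI+L+jM)$ and $\operatorname{tr}(\arctan G(s)-\arctan D)$ are continuous arguments of this number, and both tend to zero as $s\to\infty$. Hence they are equal. Letting $s\downarrow0$ gives the equality in (13). The inequality holds because $D\succeq0$ and $\arctan G(s)\preceq\frac\pi2I$.

*Stage 4.* We show that for every relaxation system $G$ and all $0\le l\le k$, there is a relaxation system $G_k$ of order at most $k$ with

$$
\sup_\omega\angle\big(G(j\omega),G_k(j\omega)\big)\le\phi:=\frac1{k+1-l}\sum_{i>l}\phi_i(G). \tag{21}
$$

If $\phi=0$, take $G_k=G$. If $\phi\ge\pi/4$, take $G_k=I$. Otherwise put $\epsilon=\tan\phi\in(0,1)$, and let the real symmetric matrix $P$ solve

$$
\text{maximise }\ \operatorname{Re}\operatorname{tr}\big(U(I+jP)^{-1}\big)\quad\text{subject to }\ \epsilon I\preceq P\preceq I. \tag{22}
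$$

A solution exists by compactness. Define real symmetric matrices $Z$ and $Y$ by

$$
Z-jY=(I+jP)^{-1}U(I+jP)^{-1}=\big(H(P)+jR(P)\big)^{-1}.
$$

We first show that Stage 1 applies to $P$. The gradient of the objective at $P$ is $-Y$. Since the feasible set is convex, $P$ minimises $\operatorname{tr}YP'$ over all feasible $P'$. Split $Y=Y_+-Y_-$ into its positive and negative parts. Up to a constant,

$$
\operatorname{tr}YP'=\operatorname{tr}Y_+(P'-\epsilon I)+\operatorname{tr}Y_-(I-P').
$$

Both terms are nonnegative, and they can be made zero simultaneously. Hence $(P-\epsilon I)Y_+=0$ and $(I-P)Y_-=0$.

Suppose that $x$ is a real eigenvector of $Y$ with a negative eigenvalue. Then $Px=x$, so $x^T(Z-jY)x=x^TUx/(2j)$. Taking imaginary parts gives $x^TYx=\frac12x^T(\operatorname{Re}U)x\ge0$, a contradiction. Therefore

$$
Y\succeq0,\qquad (P-\epsilon I)Y=0. \tag{23}
$$

The imaginary part of $U=(I+jP)(Z-jY)(I+jP)$ now gives

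$$
PZ+ZP=\operatorname{Im}U+(1-\epsilon^2)Y\succeq0,
$$

so $Z\succeq0$. The same equation shows that $Zx=0$ implies $Yx=0$. Since $Z-jY$ is invertible, it follows that $Z\succ0$. Diagonalising $Z$ and $Y$ simultaneously and inverting, we obtain $H(P)\succ0$ and $R(P)\succeq0$, as required.

We next bound $r=\operatorname{rank}(P-\epsilon I)$. Suppose that $r\ge k+1$. Let the columns of $V$ be an orthonormal basis of the range of $P-\epsilon I$, and write $PV=VP_1$. By (23), $YV=0$, and so

$$
V^TUV=(I+jP_1)\,V^TZV\,(I+jP_1).
$$

Parts (b) and (c) of Lemma 3, together with (20), give

$$
\operatorname{tr}\arctan P_1=\tfrac12\Psi(V^TUV)\le\tfrac12\Psi(U)=\sum_i\phi_i. \tag{24}
$$

The eigenvalues of $P_1$ are the $r$ largest eigenvalues of $P$. All of them exceed $\tan\phi$, and by Lemma 1 the $i$th is at least $\tan\phi_i$. Hence

$$
\operatorname{tr}\arctan P_1>\sum_{i\le l}\phi_i+(k+1-l)\phi=\sum_i\phi_i,
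$$

which contradicts (24). So $r\le k$.

Set $G_k(s)=F_{P,\phi}(-s)$. This has the form (5) with $E=-\Gamma=\cos^2\!\phi\,(P^2-\epsilon^2I)$, which is positive semidefinite of rank $r$. Since $G_k(j\omega)=F_{P,\phi}(j\omega)^*$, the estimate (15) proves (21).

It remains to prove 3). If the right side of (14) is at least $\pi/4$, take $K_k=I$. Otherwise apply (21) to the relaxation system $K_{\rm opt}$, with the $l$ that is best in (14), and call the result $K_k$. Then (14) follows from (19) and the triangle inequality. In both cases $\theta(G,K_k)\le\pi/4$, so $K_k$ is stabilising by Lemma 2. ∎

*Proof of Theorem 3.* A static plant $G=D$ has $\theta(G,D)=0$. For all other plants, the upper bound follows from (13), from (14) with $l=0$, and from $\theta(G,I)\le\pi/4$. Only relaxation controllers are used.

For the lower bound, fix $0<\alpha<\pi/2$ and put $\beta=\alpha\min\{1,m/(k+1)\}$. We construct real matrices

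$$
0=X_0\preceq X_1\preceq\dots\preceq X_{k+1},\qquad \angle(X_{i-1},X_i)=\beta. \tag{25}
$$

For $0\le i\le k+1$ and $1\le l\le m$, let

$$
a_{i,l}=\min\big\{\alpha,\ \max\{0,\ i\beta-(l-1)\alpha\}\big\}.
$$

Then $\sum_la_{i,l}=i\beta$. Since $\beta\le\alpha$, we also have $a_{i,l}\ge a_{i-1,l}\ge a_{i,l+1}$. Any list that interlaces the spectrum of a real symmetric matrix from above is the spectrum of a positive semidefinite rank-one update of that matrix [15, §4.3]. We can therefore choose $X_i=X_{i-1}+b_ib_i^T$ with eigenvalues $\tan a_{i,l}$.

To compute the angles, write $X=X_{i-1}$, $X'=X_i$ and $b=b_i$. The number

$$
\zeta=\frac{\det(I+jX')}{\det(I+jX)}=1+jb^T(I+jX)^{-1}b
$$

has argument $\beta$, and

$$
\operatorname{Re}\zeta=1+b^TX(I+X^2)^{-1}b=\frac{\det(I+XX')}{\det(I+X^2)}.
$$

The product of the cosines of the principal angles between the two graphs is thus

$$
\frac{|\det(I+XX')|}{|\det(I+jX)|\,|\det(I+jX')|}=\frac{\operatorname{Re}\zeta}{|\zeta|}=\cos\beta.
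$$

The graphs share a subspace of dimension $m-1$, so only one principal angle is nonzero. This proves (25).

Lemma 4 now supplies plants $G_q$ with $\theta_{\rm opt}(G_q)\to0$ and $\liminf_q\theta_k(G_q)\ge\beta/2$. They are relaxation systems because $X_i-X_{i-1}\succeq0$. Letting $\alpha\uparrow\pi/2$ completes the proof. ∎

**Remark 2.** Problem (22) is equivalent to a semidefinite program. With $C=(I-P^2)(I+P^2)^{-1}$ we have $2(I+jP)^{-1}=I+C-j(I-C^2)^{1/2}$. Since $\operatorname{Im}U\succeq0$ and the square root is operator monotone, (22) amounts to maximising

$$
\operatorname{tr}(C\operatorname{Re}U+S\operatorname{Im}U)
$$

over symmetric $C$ and $S$ with $\|[\,C\ \ S\,]\|\le1$ and $0\preceq C\preceq\cos(2\phi)I$.

Removing states through a repeated singular value is an idea of Glover [7], and it was combined with generalised Gramians in [16]. Conditions of the form (23) are semidefinite complementarity conditions [17]. The new step is the choice of objective in (22), which produces the rank bound through (24).

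**Remark 3.** Stage 2 shows that $F_{P_0,\phi}$ is a relaxation system for every $\phi\in[\phi_1,\pi/2]$. For $D=0$ and $\phi=\pi/2$ it equals

$$
B^TP_0(sI-A+MP_0+P_0M)^{-1}P_0B.
$$

So the normalised LQG controller of a strictly proper relaxation system is also a relaxation system.

## IV. Examples

### A. Controlling Large RC Networks

Let $G$ be the proper impedance of an RC one-port, for example a heat conduction model on an arbitrarily fine mesh. The controller in Theorem 2 has the form

$$
K_k(s)=g_0+\sum_{i}\frac1{\ell_is+r_i},
$$

with nonnegative coefficients and at most $k$ terms in the sum. It is implemented by connecting one resistor and at most $k$ series RL branches across the port.

By (13) and (14), $\theta(G,K_k)\le\vartheta:=(k\phi_1+\pi/4)/(k+1)\le\pi/4$. Since $\tan t\le4t/\pi$ on $[0,\pi/4]$,

$$
\ln\frac{\gamma(G,K_k)}{\gamma(G,K_{\rm opt})}\le\int_{\phi_1}^{\vartheta}\tan t\,dt\le\frac2\pi(\vartheta^2-\phi_1^2)\le\frac{\pi}{8(2k+1)}.
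$$

The last step maximises a quadratic in $\phi_1$. For $k=4$ the ratio of the norms is below $1.045$, whatever the network.

With $m$ ports, Theorem 3 says that the smallest order guaranteeing a loss of at most $\varepsilon\in(0,\pi/4)$ for every relaxation system is exactly $\lceil m\pi/(4\varepsilon)\rceil-1$.

Tail sums cannot give such guarantees. The one-ports $G_q$ in the proof of Theorem 3 have $\phi_1\to0$ and $\sum_i\phi_i=\alpha/2$. After any fixed number of terms is removed, the sum still tends to $\alpha/2$, which can be arbitrarily close to $\pi/4$.

### B. Networks with Two Types of Storage Element

Passivity and reciprocity alone do not lead to a bound that decays with $k$. Fix $k$, and apply Lemma 4 with $m=1$ and with $X_0,\dots,X_{k+1}$ alternating between $0$ and $\tan\alpha$. The resulting plants are scalar and positive real, so they are impedances of RLC one-ports. They satisfy $\theta_{\rm opt}(G_q)\to0$ and $\liminf_q\theta_k(G_q)\ge\alpha/2$. Since $K=1$ achieves $\theta\le\pi/4$ for every passive plant,

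$$
\sup_{G\text{ passive one-port}}\big(\theta_k(G)-\theta_{\rm opt}(G)\big)=\frac\pi4\qquad\text{for every }k.
$$

In the worst case over RLC one-ports, no fixed number of controller states improves on a single resistor.

## V. Conclusions

With noise at the sensors and actuators, a relaxation system generally needs a dynamic controller, but an optimal one can be found among the relaxation systems. Restricting its order to $k$ costs at most $\frac\pi4\min\{1,\frac m{k+1}\}$ in stability margin, and this is the exact worst case. The reduced controllers need not solve Problem 2 for an individual plant, and, unlike those in [1], they need not inherit the sparsity of the network.

## Appendix

Lemmas 1 and 2 are versions of the Riccati comparison theorem and the passivity theorem. Parts (a) and (b) of Lemma 3 are known properties of matrix phases [18]. We include the proofs for completeness.

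**Lemma 1.** *Every supersolution $P$ satisfies $P\succeq P_0$.*

*Proof.* Let $J=L+MP$. Then $J^TP+PJ=R(P)+M+PMP$. If $Jx=\lambda x$ with $\operatorname{Re}\lambda\le0$, this identity forces $Mx=MPx=0$. Then $B^Tx=0$ and $Ax=-\lambda x$, so $x=0$ by controllability. Hence $-J$ is Hurwitz. The difference $\Delta=P-P_0$ satisfies

$$
J^T\Delta+\Delta J=R(P)+\Delta M\Delta\succeq0,
$$

and therefore $\Delta\succeq0$. ∎

**Lemma 2.** *If $G,K\in\mathscr R^{m\times m}$ are passive and $\theta(G,K)<\pi/2$, then $K$ is stabilising.*

*Proof.* The functions $S_G=(I-G)(I+G)^{-1}$ and $S_K=(I-K)(I+K)^{-1}$ are stable and contractive. The graph of $G(j\omega)$ and the orthogonal complement of the graph of $K(j\omega)^*$ are the ranges of

$$
\begin{bmatrix}I+S_G\\ I-S_G\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}S_K-I\\ I+S_K\end{bmatrix}.
$$

These ranges are continuous in $\omega\in\mathbb R\cup\{\infty\}$. By hypothesis, they intersect trivially for every such $\omega$.

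If $S_KS_Ga=-a$, the first matrix applied to $a$ equals the second applied to $-S_Ga$. So $I+S_KS_G$ is invertible on the extended imaginary axis. Suppose that $S_KS_Ga=-a$, with $|a|=1$, at a point of the open right half-plane. The maximum principle gives $a^*S_KS_Ga\equiv-1$. By contractivity, $S_KS_Ga=-a$ on the axis as well, which is impossible.

Thus $(I+S_KS_G)^{-1}$ is proper and stable, and so is

$$
\begin{bmatrix}I\\G\end{bmatrix}(I+KG)^{-1}\begin{bmatrix}I&K\end{bmatrix}=\frac12\begin{bmatrix}I+S_G\\I-S_G\end{bmatrix}(I+S_KS_G)^{-1}\begin{bmatrix}I+S_K&I-S_K\end{bmatrix}.
$$

This transfer function maps $(w_1,-w_2)$ to $(u+w_1,\,y-w_2)$, so $K$ is stabilising. ∎

**Lemma 3.** *Let $U=X+jY$ be a quadrant matrix.*

*(a) $\Psi(U)$ is well defined, is continuous in $U$, and is an argument of $\det U$.*

*(b) If $V$ is real with full column rank, then $\Psi(V^TUV)\le\Psi(U)$.*

*(c) If $U=(I+jP)Z(I+jP)$ with $P,Z\succ0$ real, then $\Psi(U)=2\operatorname{tr}\arctan P$.*

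*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $(X+Y)^{-1}Y$, which lie in $[0,1]$. Up to ordering, $\psi_i=\arg(1-\mu_i+j\mu_i)$. This is a continuous, nonnegative and increasing function of $\mu_i$, which proves (a). By the Courant–Fischer theorem, compression by $V$ cannot increase the $i$th largest of these eigenvalues, which proves (b).

For (c), observe that

$$
U_t=(I+jtP)Z(I+jtP)=(1-t^2)Z+t^2X+jtY
$$

is a quadrant matrix for $0\le t\le1$. Both $\Psi(U_t)$ and $2\operatorname{tr}\arctan(tP)$ are continuous arguments of $\det U_t$, and both vanish at $t=0$. They therefore agree at $t=1$. ∎

The last lemma uses widely separated time constants, a device familiar from tests of the tightness of model reduction bounds [7].

**Lemma 4.** *Let $X_0,\dots,X_{k+1}\succeq0$ be real $m\times m$ matrices with $\angle(X_{i-1},X_i)\ge\beta$ for $1\le i\le k+1$. For integers $q\ge2$ let*

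$$
G_q(s)=X_0+\frac1q\sum_{i=1}^{k+1}\ \sum_{p=(i-1)q+1}^{iq}\frac{X_i-X_{i-1}}{1+q^ps}.
$$

*Then $G_q$ is passive. As $q\to\infty$, we have $\theta_{\rm opt}(G_q)\to0$ and $\liminf\theta_k(G_q)\ge\beta/2$.*

*Proof.* The weights $1/(1+q^{2p}\omega^2)$ lie in $[0,1]$ and are nonincreasing in $p$. Summation by parts then shows that the Hermitian part of $G_q(j\omega)$ is a convex combination of the $X_i$. Since $G_q$ is stable, it is passive.

Let $c=\max_i\|X_i-X_{i-1}\|$. Then

$$
\|G_q(j\omega)-G_q(j\omega)^*\|\le\frac{2c}q\sum_p\min\big\{q^p|\omega|,\,(q^p|\omega|)^{-1}\big\}\le\frac{8c}q.
$$

By (3) and Lemma 2, the controller $K=G_q$ is stabilising for large $q$, and $\theta(G_q,G_q)\to0$. Hence $\theta_{\rm opt}(G_q)\to0$.

For the lower bound, write $\omega=q^{-t}$ and consider the $k+2$ intervals

$$
T_i=\big[iq+\tfrac14,\ iq+\tfrac34\big],\qquad 0\le i\le k+1.
$$

If $t\in T_i$, then $1/(1+jq^p\omega)$ is within $q^{-1/4}$ of $1$ for $p\le iq$, and within $q^{-1/4}$ of $0$ for $p>iq$. So

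$$
\|G_q(j\omega)-X_i\|\le(k+1)c\,q^{-1/4}\qquad\text{for }t\in T_i. \tag{26}
$$

Let $K\in\mathscr R^{m\times m}$ have order at most $k$, with right coprime polynomial fraction $K=N_KM_K^{-1}$. Let $\kappa(s)$ be the vector of $m\times m$ minors of $\begin{bmatrix}M_K^T&N_K^T\end{bmatrix}^T$, that is, the Plücker vector of the graph of $K(s)$. Up to sign, each entry is $\det M_K$ or $\det M_K$ times a minor of $K$. Since $K$ is proper and $\deg\det M_K\le k$,

$$
\kappa(s)=\sum_{d=0}^k\kappa_ds^d.
$$

At $s=jq^{-t}$, a nonzero term in this sum has norm $q^{h_d-dt}$, where $h_d=\log_q|\kappa_d|$. Put $\rho=1/(2(k+1)^2)$. The set of $t$ at which two of these exponents differ by less than $\rho$ has measure at most $k(k+1)\rho<1/2$. So each $T_i$ contains a point $t_i$ outside this set such that $j\omega_i=jq^{-t_i}$ is not a pole of $K$. At that point one term, with index $d_i$, exceeds every other in norm by a factor of at least $q^\rho$.

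The $k+2$ indices $d_i$ are nonincreasing in $i$ and lie in $\{0,\dots,k\}$. Hence $d_{i-1}=d_i$ for some $i$. For large $q$, the vectors $\kappa(j\omega_{i-1})$ and $\kappa(j\omega_i)$ then both lie within the angle $\arcsin(kq^{-\rho})$ of the complex line through $\kappa_{d_i}$. The cosine of the angle between two Plücker lines is the product of the cosines of the principal angles between the subspaces. Therefore

$$
\angle\big(K(j\omega_{i-1})^*,K(j\omega_i)^*\big)=\angle\big(K(j\omega_{i-1}),K(j\omega_i)\big)\le2\arcsin(kq^{-\rho}).
$$

Combining this with (26) and the triangle inequality gives

$$
\beta\le\angle(X_{i-1},X_i)\le2\theta(G_q,K)+o(1),
$$

where the $o(1)$ term does not depend on $K$. ∎
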